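# The Cost of Iterated Uniform Agent-interpolation for Distributed Knowledge

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uniform agent-interpolation makes the quantifier "forget every agent outside $A$" definable in $\mathbf K$, $\mathbf{KD}$ and $\mathbf{KT}$ with distributed knowledge. Fix a finite set of agents and a non-empty family $\mathcal F$ of non-empty proper subsets of it. This paper determines how many exponentials are needed to eliminate nested quantifiers with $A\in\mathcal F$. If two members of $\mathcal F$ intersect and neither contains the other, then quantifier depth $k$ costs exactly $k$ exponentials, and satisfiability is non-elementary. Otherwise satisfiability is elementary, and unrestricted nesting costs one exponential for each member of a longest chain in $\mathcal F$, plus one more if $\mathcal F$ has no greatest member. The additional exponential disappears without distributed knowledge. In particular, nested quantification over single agents has doubly exponential cost for two agents and non-elementary cost for three.

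## 1 Introduction

A logic has the uniform interpolation property (UIP) if every formula has a strongest consequence and a weakest antecedent omitting any chosen propositional variables. These post- and pre-interpolants behave as existential and universal quantifiers. Pitts [2] used them to interpret second-order quantification inside intuitionistic propositional logic. Visser [3] and Ghilardi [4] proved UIP for $\mathbf K$, and Bílková [5] gave proof-theoretic constructions for $\mathbf K$ and $\mathbf{KT}$.

In epistemic logic, an interpolant may also be required to omit agents. Craig interpolation of this kind is studied in [6, 7, 8], and Wang and Fang [9] study the forgetting of variables in the presence of distributed knowledge. Su [1] treats uniform interpolation with respect to both variables and agents, for the distributed knowledge logics $\mathbf K_D$, $\mathbf{KD}_D$ and $\mathbf{KT}_D$. This yields a quantifier $\mathcal E_A$, where $\mathcal E_A\varphi$ is the strongest consequence of $\varphi$ that mentions only agents in $A$. Nested quantifiers can be removed one after another, and the question is how far any algorithm can improve on doing so.

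For a single elimination in $\mathbf K$, exponential size suffices [10], and ten Cate, Kuijer and Wolter [11] prove exponential lower bounds for many modal logics. Larger bounds arise for ontologies [12] and under role inclusions [13]. Nested bisimulation quantifiers over variables were studied by French [14], and propositional quantification over trees is non-elementary [15]. Refinement modal logic, whose quantifier selects part of an accessibility relation, is doubly exponentially more succinct than $\mathbf K$ [16]. These results do not settle the case of agents. There are only finitely many agents to bind, and each takes part in the modalities of all groups containing it.

This paper gives matching lower and upper bounds for the three logics of [1], for every fixed family $\mathcal F$ of non-empty proper sets of agents that may be retained. Only agents are forgotten, and all variables are kept. Call $\mathcal F$ *laminar* if any two of its members are disjoint or comparable, and let $r$ be the number of members of a longest chain in $\mathcal F$. Up to a polynomial at the top of the tower, the number of exponentials is as follows.

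| Family $\mathcal F$ | Individual knowledge | Distributed knowledge |
|---|---|---|
| laminar, with a greatest member | $r$ | $r$ |
| laminar, without a greatest member | $r$ | $r+1$ |
| not laminar, quantifier depth $k$ | $k$ | $k$ |

The lower bounds hold even when repeated subformulas are counted only once.

The upper bounds refine the type construction of Lutz and Wolter [12]. The new point is that a quantified subformula about agents disjoint from $A$ interacts with $A$ only along a small tree of witnesses, so its translation need not enter the interpolant. The lower bounds use nested tables in the manner of Stockmeyer [17]. The additional exponential comes from using a two-agent group to select part of a relation, as a refinement quantifier does in [16].

Section 2 fixes the syntax and semantics. Section 3 eliminates one quantifier, and Section 4 constructs the formulas for the lower bounds. Section 5 proves the main theorem. Section 6 shows that laminarity also decides whether satisfiability is elementary.

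## 2 Syntax and Semantics

Throughout, $\mathsf{Agt}$ is a fixed finite set of agents, on which constants may depend. In the *distributed setting*, $\mathsf{Grp}$ consists of all non-empty subsets of $\mathsf{Agt}$. In the *individual setting*, it consists of the singletons. Statements cover both settings unless one is specified. We write $a$ for $\{a\}$ in indices.

**Definition 2.1.** Let $\mathcal F$ be a family of non-empty proper subsets of $\mathsf{Agt}$. The language $\mathcal L(\mathcal F)$ is given by
$$\varphi::=p\mid\bot\mid\neg\varphi\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid\varphi\to\varphi\mid D_G\varphi\mid\mathcal E_A\varphi ,$$
where $p$ ranges over countably many variables, $G\in\mathsf{Grp}$ and $A\in\mathcal F$. The quantifier-free language is $\mathcal L=\mathcal L(\emptyset)$. A formula $\mathcal E_A\varphi$ is called an *$A$-block*, and $\langle D_G\rangle$ abbreviates $\neg D_G\neg$.

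The *weight* $\mathsf{wt}(\varphi)$ is the number of nodes in the syntax tree of $\varphi$. The nesting depths of modalities and of quantifiers are $\mathsf{md}(\varphi)$ and $\mathsf{qd}(\varphi)$.

Fix $\mathbf L\in\{\mathbf K_D,\mathbf{KD}_D,\mathbf{KT}_D\}$. As in [1], a *model* is $M=(W,(R_G)_{G\in\mathsf{Grp}},V)$ with $R_H\subseteq R_G$ whenever $G\subseteq H$. For $\mathbf{KD}_D$ each $R_a$ is serial, and for $\mathbf{KT}_D$ each $R_G$ is reflexive. The operator $D_G$ is the box of $R_G$. Satisfiability, consequence and equivalence refer to these models, for which the calculi of [1] are sound and complete.

**Definition 2.2.** An *$A$-bisimulation* is a relation between two models that preserves all variables and satisfies the back and forth conditions for every $R_G$ with $G\subseteq A$ (cf. [18]). We put
$$M,w\models\mathcal E_A\varphi\quad\text{iff}\quad N,v\models\varphi\text{ for some }(N,v)\text{ that is }A\text{-bisimilar to }(M,w).$$

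Corollary 3.5 will show that this defines the post-interpolant. Since $A$-bisimilarity is an equivalence relation and implies $B$-bisimilarity for $B\subseteq A$, we have the following.

**Proposition 2.3.** A formula built from variables and $B$-blocks with $B\subseteq A$, using connectives and operators $D_G$ with $G\subseteq A$, is invariant under $A$-bisimilarity. In particular, taking $A=\mathsf{Agt}$, every formula is invariant under passing to generated submodels.

Let $\exp_0(n)=n$ and $\exp_{k+1}(n)=2^{\exp_k(n)}$.

**Definition 2.4.** A set of formulas has *elimination height $k$* if there is a polynomial $\pi$ such that, for every $n\ge1$:

1. each formula in the set of weight at most $n$ has an equivalent in $\mathcal L$ of weight at most $\exp_k(\pi(n))$;
2. some formula in the set of weight at most $\pi(n)$ has no equivalent in $\mathcal L$ with fewer than $\exp_k(n)$ distinct subformulas.

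## 3 Elimination of One Quantifier

We eliminate the outer quantifier of $\mathcal E_A\varphi$ without opening the blocks inside $\varphi$.

**Definition 3.1.** The *skeleton* $\Phi$ of $\varphi$ is the least set containing $\varphi$, all variables of $\varphi$, and the immediate subformulas of each of its members that is not a block. The *outer depth* of a formula is its modal depth when blocks are treated as variables.

We call $\varphi$ *$A$-separated* if every $B$-block in $\Phi$ has $B\subseteq A$ or $B\cap A=\emptyset$. In this case, let $O$ be the union of the sets $B$ of the second kind. A group $H$ is

- *hidden* if $H\cap A=\emptyset$;
- *linking* if it meets both $A$ and $O$;
- *free* if it meets $A$ but not $O$.

Fix an $A$-separated $\varphi$ of outer depth $d$. Let $s=|\Phi|$, and let $m$ be the number of formulas $D_H\beta\in\Phi$ with $H$ linking. Note that $m=0$ if $O=\emptyset$, and that $m=0$ in the individual setting.

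A *type* is a subset of $\Phi$. We write $t\to_H t'$ if $\beta\in t'$ for every $D_G\beta\in t$ with $G\subseteq H$.

**Definition 3.2.** A *sketch* $S$ of height $0$ consists of a type $\mathsf{tp}(S)$. A sketch $S$ of height $j+1$ consists of a type $\mathsf{tp}(S)$ and, for each $D_H\beta\in\Phi\setminus\mathsf{tp}(S)$ with $H$ linking, a sketch $S[D_H\beta]$ of height $j$ whose type omits $\beta$.

A pointed model $(N,v)$ *realizes* $S$ if $\mathsf{tp}(S)$ is the set of members of $\Phi$ true at $v$, and each $S[D_H\beta]$ is realized at some $R_H$-successor of $v$. A sketch is *realizable* if some pointed model realizes it.

Every pointed model realizes a sketch of each height.

**Definition 3.3.** Let $S$ be a realizable sketch of height $j$ and type $t$. Let $\mathsf{lit}(t)$ be the conjunction that asserts or negates, according to $t$, each variable in $\Phi$ and each $B$-block in $\Phi$ with $B\subseteq A$. If $j=0$, put $\chi_S=\mathsf{lit}(t)$.

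If $j>0$, let $\mathsf{Succ}(H)$ be the set of realizable sketches $S'$ of height $j-1$ with $t\to_H\mathsf{tp}(S')$. Then $\chi_S$ is the conjunction of $\mathsf{lit}(t)$ and the following formulas:
$$D_G\bigvee_{S'\in\mathsf{Succ}(G)}\chi_{S'}\qquad\text{for each group }G\subseteq A,\tag{3.1}$$
$$\langle D_{H\cap A}\rangle\bigvee_{S'\in\mathsf{Succ}(H),\ \beta\notin\mathsf{tp}(S')}\chi_{S'}\qquad\text{for each }D_H\beta\in\Phi\setminus t,\ H\text{ free},\tag{3.2}$$
$$\langle D_{H\cap A}\rangle\,\chi_{S[D_H\beta]}\qquad\text{for each }D_H\beta\in\Phi\setminus t,\ H\text{ linking}.\tag{3.3}$$
Finally, $\chi$ is the disjunction of the $\chi_S$ over all realizable $S$ of height $d$ with $\varphi\in\mathsf{tp}(S)$.

The blocks of $\Phi$ whose sets are disjoint from $A$ serve only to determine which sketches are realizable.

**Theorem 3.4.** The formula $\chi$ is equivalent to $\mathcal E_A\varphi$ and has outer depth at most $d$. If each block is given weight $1$, then $\chi$ has weight $2^{O((d+1)s(m+1)^d)}$.

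*Proof.* By induction on $j$, there are at most $2^{s(m+1)^j}$ sketches of height $j$. Put $c=2^{s(m+1)^d}$. The weight of $\chi_S$ is $O(s)$ at height $0$ and grows by a factor $O(sc)$ with each height. This gives the bound on weight. The bound on depth is immediate.

If $(N,v)$ realizes $S$, then $N,v\models\chi_S$. This follows by induction on the height, using sketches realized at the successors of $v$ and the inclusions $R_H\subseteq R_{H\cap A}$. Hence $\varphi$ implies $\chi$, and by Proposition 2.3 so does $\mathcal E_A\varphi$.

For the converse we use the following fact.

$(*)$ Every $B$-block in $\Phi$ is equivalent to a formula of $\mathcal L$ whose agents lie in $B$ and whose variables lie in $\Phi$.

If $\varphi\in\mathcal L$, then $(*)$ is vacuous, so the argument below first proves the theorem in that case. Applying that case repeatedly to innermost blocks gives $(*)$ in general.

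**Claim.** Let $S$ have height $j$ and type $t$. Suppose that $M,w\models\chi_S$ and that $(N,v)$ realizes $S$. Then there is a pointed model $(K,u)$ such that:

1. $u$ is $A$-bisimilar to $w$;
2. $u$ is $O$-bisimilar to $v$ when variables outside $\Phi$ are disregarded;
3. for each $\beta\in\Phi$ of outer depth at most $j$, $K,u\models\beta$ iff $\beta\in t$.

We use induction on $j$. Take a new state $u$ with the valuation of $w$. Attach disjoint models to it by the following edges, each labelled with a group.

- **(a)** For each hidden $H$ and each $v'\in R_H(v)$, add an $H$-edge to $v'$ in a copy of $N$.
- **(b)** If $j=0$, then for each group $H\subseteq A$ and each $w'\in R_H(w)$, add an $H$-edge to $w'$ in a copy of $M$.
- **(c)** If $j>0$, consider each free $H$, each $w'\in R_{H\cap A}(w)$ and each $S'\in\mathsf{Succ}(H)$ with $M,w'\models\chi_{S'}$. Add an $H$-edge to the state that the induction hypothesis gives for $w'$ and some realization of $S'$.
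- **(d)** If $j>0$, consider each subsketch $S'=S[D_H\beta]$. Choose $v'\in R_H(v)$ realizing $S'$ and, by (3.3), $w'\in R_{H\cap A}(w)$ satisfying $\chi_{S'}$. Add an $H$-edge to the state that the induction hypothesis gives for $w'$ and $v'$.

An $H$-edge belongs to $R_G$ exactly when $G\subseteq H$. For $\mathbf{KT}_D$, also put $(u,u)$ into every relation. The attached models are generated submodels of $K$.

For (1), let $G\subseteq A$. An edge with label $H\supseteq G$ is of kind (b), (c) or (d). Its target is $A$-bisimilar to a member of $R_{H\cap A}(w)\subseteq R_G(w)$. Conversely, each member of $R_G(w)$ is matched by (b), or by (c) and (3.1). In $\mathbf{KT}_D$, the loop at $u$ is matched by the loop at $w$.

For (2), $u$ and $v$ agree on the variables in $\Phi$, because $w$ satisfies $\mathsf{lit}(t)$. Let $G\subseteq O$. An edge with label $H\supseteq G$ is of kind (a) or (d), and is matched by the corresponding $v'\in R_H(v)\subseteq R_G(v)$. Conversely, (a) matches each member of $R_G(v)$. Loops are matched as before.

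In $\mathbf{KD}_D$, seriality at $u$ follows from (1) for agents in $A$ and from (a) for the others. Thus $K$ is a model.

We prove (3) by induction on the formula. Variables and $B$-blocks with $B\subseteq A$ are handled by (1) and $\mathsf{lit}(t)$. The other blocks are handled by (2) and $(*)$. The Boolean cases hold because $t$ is the type of $v$. For a formula $D_G\beta$ we have $j>0$, and there are two cases.

- Suppose $D_G\beta\in t$, and consider an edge with label $H\supseteq G$. In case (a), its target satisfies $\beta$ because $N,v\models D_G\beta$. In cases (c) and (d) we have $\beta\in\mathsf{tp}(S')$, so the induction hypothesis on $j$ applies. In $\mathbf{KT}_D$ we also have $\beta\in t$, so $\beta$ holds at $u$.
- Suppose $D_G\beta\notin t$. A successor falsifying $\beta$ is supplied by (a) if $G$ is hidden, by (c) and (3.2) if $G$ is free, and by (d) if $G$ is linking.

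This proves the Claim. If $M,w\models\chi$, then (1) and (3) with $j=d$ give $M,w\models\mathcal E_A\varphi$. ∎

**Corollary 3.5.** Let $\varphi\in\mathcal L$ have weight $n$. Then $\mathcal E_A\varphi$ is equivalent to a formula $\chi\in\mathcal L$ of weight $2^{O(n^2)}$ that uses only agents in $A$ and variables of $\varphi$. Moreover, $\varphi$ implies $\chi$, and $\chi$ implies every consequence of $\varphi$ in $\mathcal L$ whose agents lie in $A$.

*Proof.* Apply Theorem 3.4 with $m=0$, and then Proposition 2.3. ∎

Post-interpolants are unique up to equivalence. A formula of $\mathcal L(\mathcal F)$ is therefore equivalent to the result of replacing its blocks by post-interpolants from the inside out, whichever correct algorithm computes them.

*Example.* In $\mathbf K_D$, the formula $D_1D_3q\wedge D_2\neg D_3q$ implies $D_{\{1,2\}}\bot$. Its post-interpolant for $A=\{1,2\}$ must do so too, which is why (3.1) ranges over all groups contained in $A$. The diamond clause in line 11 of the construction in [1] ranges only over groups occurring in the input, and here it yields a post-interpolant equivalent to $\top$. Our proofs do not rely on that construction.

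## 4 Formulas with Large Interpolants

### 4.1 Marks and values

For a model $M$ and $C\subseteq\mathsf{Agt}$, let $M^C$ keep the states, the valuation and the relations $R_G$ with $G\subseteq C$. For each agent $g\notin C$, let $R_g$ be the identity. Let every remaining relation be the identity if $\mathbf L=\mathbf{KT}_D$, and empty otherwise. Then $M^C$ is a model, and the identity is a $C$-bisimulation between $M$ and $M^C$.

**Lemma 4.1.** Let $e\notin C$, let $z_1,\dots,z_j$ be distinct variables, and let $X_i$ be a set of states of $M$ falsifying $z_i$. Then $M^C$ extends to a model in which $\neg z_i\wedge\langle D_e\rangle z_i$ is true exactly on $X_i$, for each $i$, and in which old states have the same $R_G$-successors as before for all $G\subseteq C$.

*Proof.* For each $i$, add a state $*_i$ satisfying only $z_i$, with a loop in every relation. Add $X_i\times\{*_i\}$ to $R_e$. ∎

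Thus a forgotten agent can mark states. In this section we use one variable $z$ and write $\mu_e$ for $\neg z\wedge\langle D_e\rangle z$.

Fix $n,k\ge1$ and an agent $b$, and put $h=kn$. We use further variables $l_0,\dots,l_h$, $p_1,\dots,p_n$ and $q$. A *$G$-path from level $i$ to level $j$* is a sequence $u_iR_Gu_{i+1}R_G\cdots R_Gu_j$ in which $u_x$ satisfies $l_x$ for $i<x\le j$. The existence of such a path ending in $\beta$ is expressed by
$$\Diamond^G_{i,j}\beta=\langle D_G\rangle\big(l_{i+1}\wedge\langle D_G\rangle(l_{i+2}\wedge\cdots\langle D_G\rangle(l_j\wedge\beta)\cdots)\big),$$
where $\Diamond^G_{i,i}\beta=\beta$. Its dual is $\Box^G_{i,j}$. We omit the superscript when $G=\{b\}$.

In a pointed model $(M,w)$, a *node of level $j$* is the end of a $b$-path from $w$, from level $0$ to level $j$. For $1\le i\le k+1$, put $\lambda(i)=(k+1-i)n$. Nodes of level $\lambda(i)$ have *rank $i$*, so $w$ has rank $k+1$. The *children* of a node of rank $i+1$ are the ends of the $b$-paths starting at it, from level $\lambda(i+1)$ to level $\lambda(i)$.

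The *bit* of a state is the truth value of $q$, and its *address* is the tuple of truth values of $p_1,\dots,p_n$. The *value* of a node of rank $1$ is its address. The value of a node of higher rank is the set of pairs (value, bit) of its children. Put
$$T_1=\{0,1\}^n,\qquad T_{i+1}=\{0,1\}^{T_i},$$
so that $|T_i|=\exp_i(n)$. Finally, writing $j^*$ for $h-n+j$, let
$$\mathsf{full}^G=\bigwedge_{j=1}^n\ \bigwedge_{\beta\in\{p_j,\neg p_j\}}\Box^G_{h-n,\,j^*-1}\,\Diamond^G_{j^*-1,\,j^*}\,\Box^G_{j^*,\,h}\,\beta .$$
From a state satisfying $\mathsf{full}^G$, every address is reached by some $G$-path from level $h-n$ to level $h$.

**Definition 4.2.** A pointed model is *good* if:

- (G1) every node of level $j$ satisfies $l_j$, and falsifies $z$ and all $l_i$ with $i\ne j$;
- (G2) for $2\le i\le k$, the value of every node of rank $i$ belongs to $T_i$;
- (G3) if $k\ge2$, every node of rank $2$ satisfies $\mathsf{full}^{b}$.

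If $b\in C$, a $C$-bisimulation between pointed models matches their $b$-paths. It preserves bits, values and the formulas $\mu_e$ with $e\in C$. In particular, it preserves goodness.

### 4.2 One exponential for each quantifier

Suppose that we have sets $C_1,\dots,C_k\in\mathcal F$ and agents $e_1,\dots,e_k$ with
$$b\in C_i,\qquad e_i\notin C_i,\qquad e_{i+1}\in C_i\ \text{ if }i<k.\tag{4.1}$$
Put $m_i=\mu_{e_i}$ for $i\le k$, and $m_{k+1}=\top$. A node of rank $i$ is *marked* if it satisfies $m_i$. An *$i$-conflict* is a pair of nodes of rank $i$ with equal values and different bits, each of which is a child of a marked node. Define
$$\mathsf{same}_1=\bigwedge_{j=1}^n\big(\Box_{0,h}(m_1\to p_j)\vee\Box_{0,h}(m_1\to\neg p_j)\big),$$
$$\gamma_i=\mathcal E_{C_i}\Big(\mathsf{same}_i\wedge\bigwedge_{\beta\in\{q,\neg q\}}\Diamond_{0,\lambda(i+1)}\big(m_{i+1}\wedge\Diamond_{\lambda(i+1),\lambda(i)}(m_i\wedge\beta)\big)\Big),$$
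$$\mathsf{same}_{i+1}=\neg\gamma_i .$$

**Lemma 4.3.** For $1\le i\le k$, the following hold in every good pointed model.

1. $\mathsf{same}_i$ is true iff all marked nodes of rank $i$ have the same value.
2. $\gamma_i$ is true iff there is an $i$-conflict.

*Proof.* Statement (1) is clear for $i=1$. Assume (1) for $i$.

If $\gamma_i$ is true, its body holds in a $C_i$-bisimilar pointed model, which is good. The two diamonds provide marked nodes of rank $i$ with different bits and with marked parents. By (1) they form an $i$-conflict. The existence of an $i$-conflict does not depend on $m_i$, and the bisimulation preserves $m_{i+1}$. So the original model has an $i$-conflict.

Conversely, let $x,y$ be an $i$-conflict. By Lemma 4.1 and (G1), we can make $m_i$ true exactly on $\{x,y\}$ in a $C_i$-bisimilar model. Paths, values and $m_{i+1}$ are unchanged. By (1), the body of $\gamma_i$ is true there. This proves (2) for $i$.

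If $i<k$, the values of rank $i+1$ are total functions on $T_i$ by (G2). Two marked nodes of that rank have different values exactly when there is an $i$-conflict. This proves (1) for $i+1$. ∎

### 4.3 One more exponential from distributed knowledge

In the distributed setting, the set $C_1$ can be replaced by a set that does not contain $b$.

Let $k\ge2$. Suppose that $C_2,\dots,C_k\in\mathcal F$ contain $b$, and that $e_i\in C_{i-1}\setminus C_i$ for $3\le i\le k$. Suppose also that some $B\in\mathcal F$ is disjoint from $C_2$. Choose $a\in B$ and put $H=\{a,b\}$. Define
$$\mathsf{clash}=\mathcal E_B\Big(\bigwedge_{j=1}^n\big(\Box^a_{0,h}(\mu_b\to p_j)\vee\Box^a_{0,h}(\mu_b\to\neg p_j)\big)\wedge\bigwedge_{\beta\in\{q,\neg q\}}\Diamond^a_{0,h}(\mu_b\wedge\beta)\Big),$$
$$\gamma_2=\mathcal E_{C_2}\Big(\neg\mathsf{clash}\wedge\bigwedge_{\beta\in\{q,\neg q\}}\Diamond^H_{0,\lambda(3)}\big(m_3\wedge\Diamond^H_{\lambda(3),\lambda(2)}(\beta\wedge\mathsf{full}^H)\big)\Big).$$
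For $i\ge3$, define $m_i$, $\mathsf{same}_i$ and $\gamma_i$ as before. The group $H$ makes two tables of $b$ visible to $a$. The tables are then compared along $R_a$, with $b$ carrying the marks.

**Lemma 4.4.** With these definitions, for $2\le i\le k$, the formula $\gamma_i$ is true in a good pointed model iff there is an $i$-conflict.

*Proof.* It suffices to treat $i=2$, since the induction of Lemma 4.3 then continues unchanged.

Suppose that $\gamma_2$ is true, and pass to a $C_2$-bisimilar pointed model satisfying its body. This model is good. Every $H$-path is both a $b$-path and an $a$-path. We therefore obtain nodes $x,y$ of rank $2$ that have different bits, have marked parents, are reached by $H$-paths, and satisfy $\mathsf{full}^H$.

Assume that the values of $x$ and $y$ differ at some address. By $\mathsf{full}^H$, they have children $x',y'$ with this address that are also reached by $H$-paths. The bits of $x'$ and $y'$ differ. Since $b\notin B$, Lemma 4.1 makes $\mu_b$ true exactly on $\{x',y'\}$ in a $B$-bisimilar model. Hence $\mathsf{clash}$ is true, a contradiction. So $x,y$ form a $2$-conflict, and the original model has one as well.

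Conversely, let $x,y$ be a $2$-conflict in a good $(M,w)$. Choose $b$-paths from $w$ to $x$ and to $y$ through marked parents. Let $E\subseteq R_b$ consist of their edges, together with the edges of all $b$-paths that start at $x$ or $y$ at level $h-n$. In $M^{C_2}$, add $E$ to both $R_a$ and $R_H$. The result is a model, and at $w$ it is $C_2$-bisimilar to $(M,w)$.

The chosen paths are now $H$-paths. Below $x$ and $y$, the $H$-paths are exactly the $b$-paths. By (G3), both diamonds in the body of $\gamma_2$ are true.

By (G1), each node has a unique level, and no loop at a node is a step to the next level. Every $a$-path from $w$, from level $0$ to level $h$, therefore uses only edges of $E$ and ends in a child of $x$ or $y$. The values of $x$ and $y$ are the same function, so two such ends with the same address have the same bit. This property is preserved by $B$-bisimilarity and contradicts the body of $\mathsf{clash}$. Thus $\mathsf{clash}$ is false in the new model, and $M,w\models\gamma_2$. ∎

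### 4.4 Counting subformulas

**Theorem 4.5.** In either construction, $\gamma_k$ has weight $O(k^2n^2)$ and quantifier depth $k$. Every equivalent $\theta\in\mathcal L$ has at least $\exp_k(n)$ distinct subformulas.

*Proof.* The formulas $\mathsf{same}_1$, $\mathsf{clash}$ and $\mathsf{full}^H$ have weight $O(kn^2)$. Each recursive step uses the preceding formula once and adds weight $O(kn)$. This gives the first assertion.

For $1\le i\le k$, $\sigma\in T_i$ and $\varepsilon\in\{0,1\}$, define a tree $U_i(\sigma,\varepsilon)$ whose root has bit $\varepsilon$.

- For $i=1$, it is a single state with address $\sigma$.
- For $i=2$, it is a complete binary tree of depth $n$, whose leaf on the branch $\tau\in\{0,1\}^n$ is $U_1(\tau,\sigma(\tau))$.
- For $i\ge3$, its root is joined by separate paths of length $n$ to the trees $U_{i-1}(\tau,\sigma(\tau))$ with $\tau\in T_{i-1}$.

For $Z\subseteq T_k\times\{0,1\}$, join a root $w$ by separate paths of length $n$ to the trees $U_k(\sigma,\varepsilon)$ with $(\sigma,\varepsilon)\in Z$. Let $l_j$ hold exactly at depth $j$, and let variables be false wherever they have not been specified. Let $R_b$ consist of the downward edges and all loops, and let every other relation be the identity.

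The resulting $(M_Z,w)$ is a good pointed model for each of the three logics. By Lemma 4.3 or 4.4, it satisfies $\theta$ iff $Z$ contains both $(\sigma,0)$ and $(\sigma,1)$ for some $\sigma$.

Let $\mathsf{Th}(Z)$ be the set of subformulas of $\theta$ true at all $R_b$-successors of $w$ other than $w$. Truth on a branch does not depend on the other branches, so
$$\mathsf{Th}(Z\cup Z')=\mathsf{Th}(Z)\cap\mathsf{Th}(Z').$$
Moreover, $\mathsf{Th}(Z)$ determines the truth value at $w$ of every subformula of $\theta$, by induction. Indeed, the valuation of $w$ is fixed, $D_b\beta$ holds at $w$ iff $\beta$ holds at $w$ and $\beta\in\mathsf{Th}(Z)$, and every other $D_G\beta$ has the truth value of $\beta$.

Let $X,X'\subseteq T_k$ and $\sigma\in X\setminus X'$. Adding $(\sigma,1)$ to $X\times\{0\}$ makes $\theta$ true, while adding it to $X'\times\{0\}$ makes $\theta$ false. Hence $\mathsf{Th}(X\times\{0\})\neq\mathsf{Th}(X'\times\{0\})$. There are thus at least $2^{|T_k|}$ sets of subformulas of $\theta$, and so at least $|T_k|=\exp_k(n)$ subformulas. ∎

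## 5 Main Theorem of $\mathbf K_D$, $\mathbf{KD}_D$ and $\mathbf{KT}_D$

**Theorem 5.1.** Let $\mathbf L\in\{\mathbf K_D,\mathbf{KD}_D,\mathbf{KT}_D\}$, and let $\mathcal F$ be a non-empty family of non-empty proper subsets of the fixed finite set $\mathsf{Agt}$.

1. If $\mathcal F$ is not laminar, then for every $k\ge1$ the formulas of $\mathcal L(\mathcal F)$ of quantifier depth at most $k$ have elimination height $k$, in both settings.
2. Let $\mathcal F$ be laminar, with a longest chain of $r$ members. In the individual setting, $\mathcal L(\mathcal F)$ has elimination height $r$. In the distributed setting, its elimination height is $r$ if $\mathcal F$ has a greatest member, and $r+1$ otherwise.

*Proof.* (1) By Corollary 3.5, removing all innermost blocks turns weight $N$ into weight $2^{O(N^2)}$. Doing this $k$ times gives the upper bound.

For the lower bound, take $A,B\in\mathcal F$ with agents $b\in A\cap B$, $a\in A\setminus B$ and $c\in B\setminus A$. Let $(C_i,e_i)$ be $(A,c)$ for odd $i$ and $(B,a)$ for even $i$. Then (4.1) holds, and Theorem 4.5 applies.

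(2) *Lower bounds.* Take a chain $C_1\supsetneq\cdots\supsetneq C_r$ in $\mathcal F$. Choose $b\in C_r$, $e_1\notin C_1$, and $e_i\in C_{i-1}\setminus C_i$ for $2\le i\le r$. Then (4.1) holds with $k=r$.

If $\mathcal F$ has no greatest member, number the same chain $C_2\supsetneq\cdots\supsetneq C_{r+1}$. The set $C_2$ is maximal, and there is another maximal member $B$. By laminarity, $B$ is disjoint from $C_2$. In the distributed setting, Section 4.3 now applies with $k=r+1$. In both cases Theorem 4.5 gives the required bound.

*Upper bounds.* We remove quantifiers in the order of their sets, starting with the maximal ones. Let $\mathcal F'$ be $\mathcal F$ without its maximal members. We define a translation $\beta\mapsto\beta'$ from $\mathcal L(\mathcal F)$ to $\mathcal L(\mathcal F')$.

The translation fixes variables and commutes with connectives, modalities and the quantifiers $\mathcal E_B$ with $B\in\mathcal F'$. If $A$ is maximal, then by laminarity every $\psi\in\mathcal L(\mathcal F)$ is $A$-separated. Let $(\mathcal E_A\psi)'$ be the formula $\chi$ of Theorem 3.4, with each of its outermost blocks $\eta$ replaced by $\eta'$. These blocks are subformulas of $\psi$, so the recursion is well founded. The translation preserves equivalence.

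Let $\varphi$ have weight $N$ and modal depth $d$. Let $f$ bound the weights of the formulas $\chi$ used in translating $\varphi$, with blocks given weight $1$. Induction on the subformulas $\beta$ of $\varphi$ gives
$$\mathsf{wt}(\beta')\le f^{\mathsf{qd}(\beta)}\mathsf{wt}(\beta),\qquad\mathsf{md}(\beta')\le\mathsf{md}(\beta)+d\cdot\mathsf{qd}(\beta),\qquad\mathsf{qd}(\beta')\le\mathsf{qd}(\beta).\tag{5.1}$$
By Theorem 3.4 we can take
$$f=2^{O((d+1)N(N+1)^d)}.\tag{5.2}$$
In the individual setting, or when $\mathcal F$ has a greatest member, there are no linking groups. In these cases we can take $f=2^{O(N^2)}$.

Start with a formula of weight at most $n$. After $r$ rounds of translation, the family is empty and the formula belongs to $\mathcal L$. Since $r$ is fixed, (5.1) shows that the modal and quantifier depths stay polynomial in $n$ throughout.

After the first round, the weight is at most $\exp_1(\mathrm{poly}(n))$ in the two cases without linking groups, and at most $\exp_2(\mathrm{poly}(n))$ otherwise. Suppose that a later round starts with $N\le\exp_j(\mathrm{poly}(n))$, where $j\ge1$. As $d$ is polynomial in $n$, the exponent in (5.2) is still at most $\exp_j(\mathrm{poly}(n))$. By (5.1), this round ends with weight at most $\exp_{j+1}(\mathrm{poly}(n))$. So each of the remaining $r-1$ rounds adds one exponential. ∎

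Quantification over a single agent $a$ corresponds to $\mathcal E_{\mathsf{Agt}\setminus\{a\}}$.

**Corollary 5.2.** Let $\mathcal F=\{\mathsf{Agt}\setminus\{a\}\mid a\in\mathsf{Agt}\}$. With two agents, $\mathcal L(\mathcal F)$ has elimination height $1$ in the individual setting and $2$ in the distributed setting. With three or more agents, in either setting, there are formulas of weight $O(k^2)$ whose equivalents in $\mathcal L$ all have at least $\exp_k(1)$ subformulas.

*Proof.* With two agents, $\mathcal F$ consists of two disjoint singletons. With more agents it is not laminar, and we take $n=1$ in the construction for Theorem 5.1(1). ∎

## 6 Satisfiability

One might hope to reason with agent quantifiers without eliminating them. The boundary between elementary and non-elementary cost remains the same.

Let $\mathcal D_1=\{0,1\}$ and $\mathcal D_{i+1}=\mathcal P(\mathcal D_i)$. Consider first-order sentences with variables of sorts $1,2,\dots$, where sort $i$ ranges over $\mathcal D_i$. The atoms are $x=1$ for sort $1$, $x=y$ for equal sorts, and $x\in y$ for consecutive sorts. We use the theorem that truth of such sentences is not decidable in elementary time (see [19, 20]).

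**Theorem 6.1.** Under the assumptions of Theorem 5.1, in either setting, satisfiability for $\mathcal L(\mathcal F)$ is decidable in elementary time iff $\mathcal F$ is laminar.

*Proof.* Satisfiability for $\mathcal L$ is elementary: by the usual filtration argument, the realizable types with the relations $\to_G$ form a model of exponential size.

Let $\mathcal F$ be laminar. We show by induction on $r$ that equivalents in $\mathcal L$ can be computed in elementary time. For the empty family there is nothing to do. Otherwise, process the subformulas $\beta$ of the input from the inside out. Compute $\beta'$ as in Theorem 5.1, and then an equivalent $\beta''\in\mathcal L$ by the induction hypothesis for $\mathcal F'$.

To compute $\beta'$, we must recognize realizable sketches. A sketch $S$ of type $t$ is realizable iff
$$\delta_S=\bigwedge_{\eta\in t}\eta''\wedge\bigwedge_{\eta\in\Phi\setminus t}\neg\eta''\wedge\bigwedge_{S[D_H\eta]\text{ defined}}\langle D_H\rangle\,\delta_{S[D_H\eta]}$$
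is satisfiable. The formulas $\eta''$ have already been computed. Each $\eta'$ has elementary weight by (5.1) and (5.2), and hence so does each $\eta''$. The number of sketches is also elementary, so the whole computation takes elementary time.

Now let $\mathcal F$ not be laminar, and take $A,B,a,b,c$ as in the proof of Theorem 5.1(1). For $e\in\{a,c\}$, let $\bar e$ be the other of the two. Let $C(e)$ be the member of $\{A,B\}$ that contains $e$. It contains $b$ and omits $\bar e$.

Let a sentence with sorts at most $k$ be given. Use the nodes and ranks of Section 4 with $n=1$, without assuming goodness. The *content* of a node at rank $1$ is the truth value of $p_1$. At a higher rank, it is the set of contents of its children. Let $V_i\subseteq\mathcal D_i$ be the set of contents occurring at rank $i$.

Every member of $V_{i+1}$ is a subset of $V_i$. Hence $V_i=\mathcal D_i$ for all $i\le k$ iff the structure $(V_1,\dots,V_k)$ satisfies the following sentence: both truth values occur, and each higher sort contains the empty set and is closed under adjoining an element of the preceding sort. Let $\xi$ be the conjunction of this sentence with the given one.

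Take the variables of $\xi$ and two auxiliary variables $x_i,x_i'$ of each sort $i$. For each such variable $x$, take a propositional variable $z_x$ and put $x^e=\neg z_x\wedge\langle D_e\rangle z_x$. Let $\mathsf{clean}\in\mathcal L$ say that every node falsifies every $z_x$. We work in pointed models satisfying $\mathsf{clean}$, a condition preserved by $\{b\}$-bisimilarity.

For a set $Y$ of variables of sort $i$, put $Y^e=\bigvee_{y\in Y}y^e$. Let $[Y]^e$ be the set of contents of the nodes of rank $i$ satisfying $Y^e$. Abbreviate $\Diamond_{0,\lambda(i)}$ and $\Box_{0,\lambda(i)}$ by $\Diamond_i$ and $\Box_i$, and define
$$Q^ex.\,\beta=\mathcal E_{C(e)}\Big(\beta\wedge\bigwedge_{y\ne x}\Box_{\mathrm{sort}(y)}(y^{\bar e}\leftrightarrow y^e)\Big).$$
Any model witnessing this quantifier has the same sets $V_i$ as the original model. For $x\notin Y$, its set $[Y]^{\bar e}$ is the original $[Y]^e$. Conversely, Lemma 4.1 lets us copy the marks $y\neq x$ from $e$ to $\bar e$ while making $x^{\bar e}$ true on any chosen set of nodes.

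We define formulas $\mathsf{one}^e_i(Y)$ expressing $|[Y]^e|\le1$. For sort $1$, put
$$\mathsf{one}^e_1(Y)=\Box_1(Y^e\to p_1)\vee\Box_1(Y^e\to\neg p_1).$$
For $x\ne x_i'$ of sort $i$ and $Y$ of sort $i+1$, writing $\Diamond$ for $\Diamond_{\lambda(i+1),\lambda(i)}$, put
$$\begin{aligned}
\mathsf{sing}^e(x)&=\mathsf{one}_i^e(\{x\})\wedge\Diamond_i\,x^e,\\
\mathsf{some}^e(x,Y)&=Q^ex_i'.\big(\mathsf{one}_i^{\bar e}(\{x,x_i'\})\wedge\Diamond_{i+1}(Y^{\bar e}\wedge\Diamond (x_i')^{\bar e})\big),\\
\mathsf{all}^e(x,Y)&=Q^ex_i'.\big(\mathsf{one}_i^{\bar e}(\{x,x_i'\})\wedge\Box_{i+1}(Y^{\bar e}\to\Diamond (x_i')^{\bar e})\big),\\
\mathsf{one}^e_{i+1}(Y)&=\neg Q^ex_i.\big(\mathsf{sing}^{\bar e}(x_i)\wedge\mathsf{some}^{\bar e}(x_i,Y)\wedge\neg\mathsf{all}^{\bar e}(x_i,Y)\big).
\end{aligned}$$
Assume that $\mathsf{one}_i$ has the stated meaning for both agents, and let $[\{x\}]^e=\{\sigma\}$. In $\mathsf{some}$ and $\mathsf{all}$, the nodes of rank $i$ marked by $x_i'$ must have content $\sigma$, and we may mark all such nodes. So these formulas say that $\sigma$ belongs to some member, respectively to all members, of $[Y]^e$. By extensionality, $\mathsf{one}_{i+1}$ also has the stated meaning.

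Translate first-order formulas by commuting with connectives and setting
$$(x=1)^e=\Diamond_1(x^e\wedge p_1),\qquad(x=y)^e=\mathsf{one}^e_{\mathrm{sort}(x)}(\{x,y\}),$$
$$(x\in y)^e=\mathsf{some}^e(x,\{y\}),\qquad(\exists x\,\psi)^e=Q^ex.(\mathsf{sing}^{\bar e}(x)\wedge\psi^{\bar e}).$$
Suppose that $[\{x\}]^e$ is a singleton for every free variable $x$ of $\psi$. By induction, $\psi^e$ is then true iff $\psi$ holds in $(V_1,\dots,V_k)$ under the corresponding assignment.

Some pointed model of $\mathsf{clean}$ has $V_i=\mathcal D_i$ for all $i\le k$: attach the membership trees of all elements of $\mathcal D_k$ to a root, with levels and relations as in Theorem 4.5. Therefore the given sentence is true iff $\mathsf{clean}\wedge\xi^a$ is satisfiable.

Each $\mathsf{one}_{i+1}$ contains three formulas $\mathsf{one}_i$, so the reduction takes exponential time. Hence satisfiability for $\mathcal L(\mathcal F)$ is not elementary. ∎

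## 7 Conclusion and Future Direction

In $\mathbf K_D$, $\mathbf{KD}_D$ and $\mathbf{KT}_D$ over a fixed finite set of agents, forgetting several agents at once costs at most one exponential (Corollary 3.5). For nested forgetting, Theorem 5.1 gives the exact number of exponentials in terms of the family of retained sets. If that family is not laminar, no algorithm can save an exponential over removing the quantifiers one layer at a time. If it is laminar, the number of exponentials is bounded independently of the nesting, and distributed knowledge contributes at most one of them.

Theorem 6.1 only separates elementary from non-elementary satisfiability. The exact complexity for laminar families is left open, already for two agents. Another direction concerns symmetric accessibility relations. The proof of Theorem 3.4 attaches models below a new root without changing them, and this step is unavailable when edges can be traversed backwards.
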